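\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\eps}{\varepsilon}

\title{Single-or-Shuffle: Online $3/8$-MMS Allocation\\ for Submodular Agents with Constant Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximin share (MMS) allocation of indivisible goods to $n$ agents who arrive one at a time, with monotone valuations fixed by an oblivious adversary. For submodular agents, Chawla, Huang, Kulkarni, Mehta and Shahkar obtain $1/24$-MMS for everyone with probability $0.423$.

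We give an algorithm that obtains $3/8$-MMS for all submodular agents simultaneously, with probability at least a (very small) absolute constant. This exceeds $10/27$, the best published ratio we know of even for the offline problem. With constant probability, the same algorithm achieves any fixed ratio below $1/2$ for additive agents, and ratio $1/2$ for matroid rank agents. Above $1/2$, every online algorithm succeeds with probability $O(n^{-1/2})$ on some matroid rank instance. So the best ratio is exactly $1/2$ for matroid rank valuations and lies in $[3/8,1/2]$ for submodular ones.

A second algorithm targets high success probability. It shows that the optimal worst-case failure probability of $c$-MMS for submodular agents is $(1+o(1))c^2$ as $c\to0$. It also obtains $1/24$-MMS with probability $0.86$ and $1/17$-MMS with probability $1/2$.
\end{abstract}

\section{Introduction}

Picture a food pantry that opens with a fixed stock and a known number of appointments. Each household explains what it needs and leaves with a parcel before the next one comes in. The staff cannot tell which goods later households will depend on, yet the last household has the same claim to a fair share as the first.

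We model this with a set $M$ of $m$ indivisible goods and $n$ agents who arrive in sequence and are served irrevocably. Fairness is measured by the \emph{maximin share} \cite{Budish}. For agent $i$ with valuation $v_i$, this is
\[
\MMS_i=\max_{(P_1,\dots,P_n)}\ \min_{h} v_i(P_h),
\]
where the maximum ranges over partitions of $M$. An allocation is $c$-MMS if each agent $i$ receives value at least $c\cdot\MMS_i$.

Chawla et al.~\cite{CHKMS} showed that randomization makes this problem tractable against an oblivious adversary. Their Single-or-Sample algorithm achieves $1/24$-MMS for submodular agents with probability $0.423$. They also showed that $c$-MMS must fail with probability $\Omega(c^2)$, so a constant success probability is the natural target. For additive agents, Li, Wang and Wu~\cite{LWW} then achieved $c$-MMS with probability $1-85c^2$ for $c\le1/15$. These ratios are far below the offline guarantee of $10/27$ for submodular agents \cite{BUF}, which raises the question:
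\begin{center}
\begin{minipage}{0.8\textwidth}\itshape
How large a share can all agents receive with constant probability, and how quickly can the risk of failure fall as the share is lowered?
\end{minipage}
\end{center}

Our main result (Theorem~\ref{thm:main}) is that \textbf{$3/8$-MMS is achievable online for submodular agents with constant probability.} No ratio above $1/2$ is achievable in this sense (Theorem~\ref{thm:half}), and for matroid rank valuations our algorithm attains $1/2$. For the second half of the question, we determine the optimal failure probability for submodular agents as $c\to0$, including its leading constant (Theorem~\ref{thm:small}). Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Valuations}&\textbf{Earlier guarantee}&\textbf{This paper}&\textbf{Theorem}\\\hline\hline
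Submodular&$(\frac1{24},0.423)$ \cite{CHKMS}&$(\frac38,\Omega(1))$&\ref{thm:main}\\
&&$(\frac1{17},0.5)$ and $(\frac1{24},0.86)$&\ref{thm:small}\\
&&$(c,1-(1+o(1))c^2)$, $c\to0$; tight&\ref{thm:small}\\\hline
Submodular, no large goods&$(\frac1{12},1-ne^{-n/10})$ \cite{CHKMS}&$(\frac38,1-e^{-\Omega(n)})$&\ref{thm:main}\\\hline
Additive&$(c,1-85c^2)$, $c\le\frac1{15}$ \cite{LWW}&$(c,\Omega_c(1))$, $c<\frac12$&\ref{thm:main}\\\hline
Matroid rank&$(\frac1{24},0.423)$ \cite{CHKMS}&$(\frac12,\Omega(1))$; tight ratio&\ref{thm:main}, \ref{thm:half}\\\hline
\end{tabular}
\caption{An entry $(c,\beta)$ means that all agents receive $c$-MMS with probability at least $\beta$. ``No large goods'' means that each good is worth less than $c\cdot\MMS_i$ to each agent $i$.}
\label{tab}
\end{table}

The success probability that we prove at ratio $3/8$ is independent of the instance, but it is extremely small. Our explicit numerical guarantees are those of Theorem~\ref{thm:small}. They improve on \cite{CHKMS} in both coordinates, although they do not subsume the pair $(1/15,0.62)$ that \cite{LWW} obtain for additive agents.

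\subsection{Technical Overview}

Our algorithm keeps the single-good rounds of \cite{CHKMS}: an agent who is satisfied by one available good takes such a good. Any other agent takes the shortest satisfactory prefix of the remaining goods in a random order.

\paragraph{Capacity in place of supporting weights.}
The analysis of \cite{CHKMS} follows what is left of each MMS bundle. This is wasteful, because a submodular agent can combine the remains of many bundles. We instead follow her \emph{capacity}, the reciprocal of the expected fraction of the goods that she must scan before she is satisfied. For every monotone valuation, capacity is self-bounding: deleting a good lowers it by at most one, and these decrements sum to at most the capacity. It can therefore be handled like a sum of weights in $[0,1]$.

\paragraph{Moving a window to the end.}
An agent starts scanning wherever her predecessors stopped, and that point depends on the goods already seen. However, the next stretch of the random order has the same distribution as an equally long stretch at its end. Hence she uses no more of the order, in expectation, than if she had arrived first. For ratio $3/8$ and no large goods, this is at most a $0.99/n$ fraction.

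\paragraph{Large goods.}
We use the deterministic shadow process that \cite{CHKMS} introduced for XOS agents. It identifies $Q$ agents who are certain to need a prefix. If $Q$ is large, prefix rounds create enough slack for a union bound. If $Q$ is bounded, then with constant probability the prefixes miss every good on which the other agents rely, and the window argument finishes the proof.

\paragraph{Small ratios.}
For small $c$ we retune Single-or-Sample so that almost all of the risk comes from the first sampling round. In that round we draw a set of value much larger than $c$. An additive function supports the valuation on this set, so we can thin it with a lemma of Zhou~\cite{Zhou} for additive values.

\paragraph{Organization.}
Section~\ref{sec:prelim} contains the model, the lower bounds and the tools. Section~\ref{sec:warm} handles instances without large goods, and Section~\ref{sec:main} proves the main result. Section~\ref{sec:small} treats small ratios. Sections~\ref{sec:eff} and~\ref{sec:rel} discuss computation and related work.

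\section{Preliminaries, Lower Bounds, and Concentration Tools}\label{sec:prelim}

\subsection{Problem Setting}

The allocator knows $M$ and $n$. Agent $i$ arrives in round $i$, reveals a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, and receives a subset of the remaining goods $R_i$. All valuations are fixed before the algorithm draws its random bits. An algorithm is \emph{$(c,\beta)$-competitive} if on every instance it returns a $c$-MMS allocation with probability at least $\beta$.

Write $v(e\mid A)=v(A\cup\{e\})-v(A)$, $R-e=R\setminus\{e\}$ and $x^+=\max\{x,0\}$. A valuation is \emph{submodular} if $v(e\mid A)$ is nonincreasing in $A$. Additive valuations and matroid rank functions are examples. Monotone submodular valuations satisfy
\begin{equation}\label{eq:sub}
\sum_{e\in P\setminus A}v(e\mid A)\ge v(P)-v(A)\qquad\text{for all }A,P\subseteq M.
\end{equation}
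As in \cite{CHKMS}, we assume that $\MMS_i$ is available when agent $i$ arrives; Section~\ref{sec:eff} removes this assumption from the main submodular result. Agents with $\MMS_i=0$ receive nothing. In analyzing algorithms, we scale all other valuations so that $\MMS_i=1$.

\subsection{Limits on the Ratio and on the Success Probability}

Our first bound uses a two-phase instance similar to one for chores in \cite[Theorem 3.2]{LWW}. Here the late agents need a good from both sides of a hidden partition, so an imbalance in either direction is fatal.

\begin{theorem}\label{thm:half}
For $c>1/2$, every online algorithm returns a $c$-MMS allocation with probability $O(n^{-1/2})$ on some instance with $n$ matroid rank agents.
\end{theorem}
\begin{proof}
Let $m=2n$ and $h=\lfloor n/2\rfloor$, and let $S$ be a uniformly random set of $n$ goods. The first $n-h$ agents value a set $A$ at $\min\{|A|,2\}$. The others value it at $\min\{|A\cap S|,1\}+\min\{|A\setminus S|,1\}$. Every MMS equals $2$, so every agent must receive value $2$.

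If the first $n-h$ agents are satisfied, they leave at most $2h$ goods, chosen independently of $S$. Success requires that exactly $2h$ goods remain and that exactly $h$ of them lie in $S$. This has probability at most $\binom nh^2/\binom{2n}{2h}=O(n^{-1/2})$. The same bound then holds for some fixed $S$.
\end{proof}

The next bound is what the construction in \cite[Theorem 2.1]{CHKMS} gives.

\begin{proposition}[\cite{CHKMS}]\label{prop:lb}
For $c\in(0,1]$, an algorithm that is $(c,1-\delta)$-competitive for binary additive agents and all $n$ has $\delta\ge c^2/(1+c)^2$.
\end{proposition}
\begin{proof}
Let $m=(\lfloor1/c\rfloor+1)n$. The first agent values every good at $1$, and so needs at least two goods. The others value only the goods of a uniformly random $n$-set. Failure is certain if two of the first agent's goods lie in that set, so $\delta\ge n(n-1)/(m(m-1))$. Let $n\to\infty$.
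\end{proof}

\subsection{Concentration Tools}

Fix a monotone valuation $v$ and a threshold $\tau>0$. Call a set \emph{acceptable} if its value is at least $\tau$.

\begin{definition}[Capacity]
Give each good $e$ an independent clock that rings at time $t_e\sim\mathrm{Exp}(1)$. Let $T(R)$ be the first time at which the goods of $R$ that have rung form an acceptable set, or $\infty$ if they never do. Let $g_R(x)$ be the probability that a random subset of $R$, containing each good independently with probability $x$, is not acceptable. With $t_0$ one more independent clock, put
\[
\nu(R)=\int_0^1g_R(x)\,dx=\Pr[t_0<T(R)]=\E[1-e^{-T(R)}].
\]
The expressions agree because $1-e^{-t_0}$ is uniform on $[0,1]$. The \emph{capacity} of $R$ is $\kappa(R)=1/\nu(R)$.
\end{definition}

Following \cite{BLM}, call $U:2^M\to\mathbb R_{\ge0}$ \emph{self-bounding} if, for every $R$, the decrements $U(R)-U(R-e)$, $e\in R$, lie in $[0,1]$ and sum to at most $U(R)$. Multiplying by a constant in $[0,1]$ preserves this property.

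\begin{lemma}\label{lem:cap}
The capacity is self-bounding. Moreover, if $\kappa(R)>1$, then $R$ is acceptable and $\E T(R)\le1/(\kappa(R)-1)$.
\end{lemma}

The second tool bounds what one agent's prefix costs another agent.

\begin{lemma}\label{lem:mgf}
Let $R$ be acceptable, and let $A$ be the shortest acceptable prefix of a uniformly random order of $R$. Let $U$ be any self-bounding function with $U(R)\,\E T(R)\le\mu$, and put $X=U(R)-U(R\setminus A)$. If $\lambda>0$ and $\mu(e^\lambda-1)<1$, then
\[
\E e^{\lambda X}\le\frac1{1-\mu(e^\lambda-1)}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\section{Warm-Up: $3/8$-MMS without Large Goods}\label{sec:warm}

Call a good \emph{large} for an agent if it is acceptable to her on its own. We first show that MMS bundles without large goods supply more than one unit of capacity each. This is the only step of the main result that uses the class of the valuation.

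\begin{lemma}\label{lem:bundles}
Consider an agent with MMS value $1$ and threshold $c$. Suppose $R$ contains $b\ge1$ disjoint bundles of value at least $1$, none of which contains a large good. Then $\nu(R)\le\rho/b$ in each of the following cases:
\begin{enumerate}
\item[(a)] $v$ is submodular, $c\le3/8$ and $\rho=0.99$;
\item[(b)] $v$ is additive, $c<1/2$ and $\rho=2c$;
\item[(c)] $v$ is a scaled matroid rank function, $c=1/2$ and $\rho=5/6$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $R$ to be the union of the $b$ bundles. Write $T=T(R)$, and note that $\nu(R)\le\E T$.

(a) It suffices to treat $c=3/8$. Let $s(y)=1/(1-y)$ for $y<1/3$ and $s(y)=2$ for $y\ge1/3$, so that $s$ is nondecreasing. Define
\[
V(x)=\frac12+\int_x^{3/8}s(y)\,dy\quad\text{for }0\le x<\frac38,\qquad V(x)=0\quad\text{for }x\ge\frac38.
\]
Suppose the set $A$ of goods that have rung has value $x<3/8$. Call a good \emph{finishing} if adding it makes $A$ acceptable. Adding a finishing good lowers $V(v(A))$ by $V(x)\ge1/2$. Adding any other good $e$ lowers it by at least $s(x)\,v(e\mid A)$.

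We claim that these drops sum to at least $1$ over the goods of any one bundle. By \eqref{eq:sub}, the marginal values in the bundle sum to at least $1-x$, and each is less than $3/8$.
\begin{itemize}
\item With two or more finishing goods, the claim is immediate.
\item With no finishing good, the sum is at least $s(x)(1-x)\ge1$.
\item With exactly one, the sum is at least $V(x)+s(x)(\frac58-x)$. For $x\ge1/3$ this is at least $\frac12+2\cdot\frac14=1$. For $x<1/3$ it is at least $\frac7{12}+\frac7{16}>1$.
\end{itemize}
Clocks ring at rate one, so until time $T$ the potential $V(v(A))$ falls at expected rate at least $b$. Therefore $b\,\E T\le V(0)=\frac7{12}+\ln\frac32<0.99$.

(b) Until time $T$, the value of the goods that have rung grows at expected rate at least $b-c$. At time $T$ it is below $2c$. So $\E T\le y:=2c/(b-c)$, and Jensen's inequality gives
\[
\nu(R)\le1-e^{-y}\le\frac{2y}{2+y}=\frac{2c}b.
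\]

(c) Let the integer $k$ be the MMS value before scaling. Each of our bundles contains a good of rank one that is not large, so $k\ge3$. When the current rank is $r$, each bundle has at least $k-r$ goods that raise it, by \eqref{eq:sub}. Hence $b\,\E T\le\sum_{r=0}^{\lceil k/2\rceil-1}1/(k-r)$. For even $k$ this sum is below $\ln2$. Over odd $k$ it is decreasing, and it equals $5/6$ at $k=3$.
\end{proof}

Next we let several agents share one random order. Give the goods of a set $G$ independent uniform labels in $[0,1]$. For agents $1,\dots,Q$, define \emph{cut points} $0=p_0\le p_1\le\dots\le p_Q\le1$ as follows. The point $p_q$ is the least $p$ for which the goods with labels in $(p_{q-1},p]$ are acceptable to agent $q$, or $1$ if there is no such $p$. Subscripts on $\nu$, $\kappa$ and $T$ indicate the agent.

\begin{lemma}[Window lemma]\label{lem:window}
For every $q$, $\ \E[p_q-p_{q-1}]\le\nu_q(G)$.
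\end{lemma}
\begin{proof}
Fix $x\in(0,1)$. If $p_q-p_{q-1}>x$, then $p_{q-1}+x<1$ and the goods with labels in $(p_{q-1},p_{q-1}+x]$ are not acceptable to agent $q$.

Reveal the labels in increasing order up to the stopping time $p_{q-1}$. The unrevealed labels are independent and uniform on $(p_{q-1},1]$. So when $p_{q-1}+x<1$, the sets of goods in $(p_{q-1},p_{q-1}+x]$ and in $(1-x,1]$ have the same conditional distribution. Consequently
\[
\Pr[p_q-p_{q-1}>x]\le\Pr[\text{the goods in }(1-x,1]\text{ are not acceptable to agent }q].
\]
The right side is agent $q$'s value of $g_G(x)$. Integrate over $x$.
\end{proof}

\begin{theorem}\label{thm:warm}
In each case of Lemma~\ref{lem:bundles}, if no agent has a large good, then handing out consecutive shortest acceptable prefixes of a random order gives a $c$-MMS allocation with probability at least $1-\rho$.
\end{theorem}
\begin{proof}
Take $G=M$. Failure implies $p_n=1$, and the two lemmas give $\E p_n\le n\cdot\rho/n$.
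\end{proof}

\section{Main Result: $3/8$-MMS for Submodular Valuations}\label{sec:main}

We now allow large goods. An agent who values just $n$ goods has capacity only $n+1$, so serving her with a prefix would leave almost no slack. She takes a single good instead.

\begin{algorithm}[H]
\caption{Single-or-Shuffle}\label{alg:main}
\begin{algorithmic}[1]
\Require A threshold $\tau_i>0$ for each agent $i$, supplied on arrival
\State Index the goods arbitrarily, and give them independent uniform labels in $[0,1]$
\For{$i=1,\dots,n$}
\If{$R_i$ contains a good of value at least $\tau_i$}
\State Allocate the such good of smallest \emph{index} \Comment{single round}
\ElsIf{$v_i(R_i)\ge\tau_i$}
\State Sort $R_i$ by \emph{label}; allocate the shortest prefix of value at least $\tau_i$ \Comment{shuffle round}
\Else\ stop and report failure
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The MMS guarantee}

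\begin{theorem}\label{thm:main}
For every $\rho\in(0,1)$ there is a constant $\beta(\rho)>0$ such that Algorithm~\ref{alg:main} with $\tau_i=c\cdot\MMS_i$ is
\begin{itemize}
\item $(3/8,\beta(0.99))$-competitive for submodular agents, with $c=3/8$;
\item $(c,\beta(2c))$-competitive for additive agents, for each $c\in(0,1/2)$;
\item $(1/2,\beta(5/6))$-competitive for matroid rank agents, with $c=1/2$.
\end{itemize}
In each case, if no agent has a large good, the failure probability is $e^{-\Omega_c(n)}$.
\end{theorem}

We derive this from a statement about arbitrary monotone valuations. Let $L_i$ be the set of large goods of agent $i$. Given $\rho$, define her \emph{supply} in a set $R$ by
\[
W_i(R)=|R\cap L_i|+\rho\,\kappa_i(R\setminus L_i).
\]
By Lemma~\ref{lem:cap}, $W_i$ is self-bounding.

\begin{theorem}\label{thm:general}
Let $\rho\in(0,1)$. If the valuations are monotone and $W_i(M)\ge n$ for all $i$, then Algorithm~\ref{alg:main} gives every agent an acceptable set with probability at least a constant $\beta(\rho)>0$.
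\end{theorem}

For the rest of this section, assume these hypotheses and put $\eps=(1-\rho)/4$. Note that $\rho\le(1-2\eps)^2$.

\subsection{The shadow process}

The following process and its coupling with the algorithm are from \cite[Section 6]{CHKMS}. In order of arrival, each agent $i$ \emph{reserves} the good $s_i$ of smallest index in $L_i$ that is not yet reserved. If there is no such good, she is \emph{unmatched}. Let $Q$ be the number of unmatched agents. None of this depends on the labels.

\begin{lemma}\label{lem:shadow}
Suppose the algorithm reaches round $i$. Then every good reserved by an earlier agent has been allocated. If agent $i$ reserves $s_i$ and $s_i\in R_i$, she receives $s_i$. If she is unmatched, she does not have a single round.
\end{lemma}
\begin{proof}
The first claim for round $i$ implies the other two. It also implies that $s_i$, if it exists, is gone after round $i$. Use induction.
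\end{proof}

\subsection{Few unmatched agents}

\begin{lemma}\label{lem:few}
The algorithm succeeds with probability at least $\eps\exp(-Q/(8\eps^3))$.
\end{lemma}
\begin{proof}
If $Q=0$, every agent receives her reserved good. Otherwise let $j_1<\dots<j_Q$ be the unmatched agents, and let $G$ be the set of goods that are never reserved. Let $f_q$ be the number of goods reserved after round $j_q$.

The $n-Q-f_q$ goods reserved before round $j_q$ include all of $L_{j_q}$. Deleting them leaves agent $j_q$ with supply at least $Q+f_q$, and hence with capacity at least $(Q+f_q)/\rho$. Deleting the other $f_q$ reserved goods lowers her capacity by at most $f_q$. Thus
\begin{equation}\label{eq:nuG}
\nu_{j_q}(G)\le\frac{\rho}{Q+(1-\rho)f_q}.
\end{equation}

Using the algorithm's labels on $G$, form the cut points $p_0,\dots,p_Q$ of agents $j_1,\dots,j_Q$. For each reserving agent $i$, let $\omega_i=p_q$, where $q$ is the number of unmatched agents before her. Define the event
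\[
\mathcal E=\{p_Q<1,\text{ and the label of }s_i\text{ exceeds }\omega_i\text{ for every reserving agent }i\}.
\]

On $\mathcal E$ the algorithm succeeds. We show by induction over the rounds that each reserving agent receives her reserved good, and that agent $j_q$ receives an acceptable set with labels at most $p_q$. A reserving agent $i$ finds $s_i$ available, since earlier prefixes used labels at most $\omega_i$. Agent $j_q$ finds all goods of $G$ with labels in $(p_{q-1},p_q]$ available, and these are acceptable to her. In both cases Lemma~\ref{lem:shadow} completes the step.

It remains to bound $\Pr[\mathcal E]$. Lemma~\ref{lem:window} and \eqref{eq:nuG} give
\[
\E p_Q\le\rho\le(1-2\eps)^2,\qquad
\E\sum_i\omega_i=\sum_qf_q\,\E[p_q-p_{q-1}]\le\frac{Q}{4\eps}.
\]
By Markov's inequality, $\Pr[p_Q>1-2\eps]\le1-2\eps$ and $\Pr[\sum_i\omega_i>Q/(4\eps^2)]\le\eps$. So with probability at least $\eps$, the labels of $G$ avoid both events. Condition on such labels. The reserved goods have independent uniform labels, so $\mathcal E$ has conditional probability
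\[
\prod_i(1-\omega_i)\ge\exp\Bigl(-\sum_i\frac{\omega_i}{1-\omega_i}\Bigr)\ge\exp\Bigl(-\frac{Q}{8\eps^3}\Bigr).\qedhere
\]
\end{proof}

\subsection{Many unmatched agents}

Fix $\lambda>0$, depending only on $\eps$, such that
\[
\gamma:=\frac{e^{-\lambda(1-\eps)}}{1-(1-2\eps)(e^\lambda-1)}\in(0,1).
\]
This is possible because $\gamma=1-\eps\lambda+O(\lambda^2)$ as $\lambda\to0$.

\begin{lemma}\label{lem:many}
If $Q\ge\eps^{-2}$, the algorithm fails with probability at most $\frac1{1-\gamma}\sum_{N\ge Q}Ne^{-\lambda\eps^2N}$.
\end{lemma}
\begin{proof}
Let $r_i$ be the number of shuffle rounds before round $i$, and put
\[
N_i=n-i+1+r_i,\qquad Y_i=n-i+1+\eps r_i.
\]
Here $N_i$ is $n$ minus the number of earlier single rounds, so $N_i\ge Q$ by Lemma~\ref{lem:shadow}. Hence $Y_i\ge\eps N_i\ge1/\eps$. Call agent $i$ \emph{short} if $W_i(R_i)<(1-\eps)Y_i$. For the analysis, stop the process when the first short agent arrives.

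\emph{Agents who are not short.} If such an agent $i$ has no large good available, then
\[
\kappa_i(R_i)-1\ge\frac{(1-\eps)Y_i-\rho}{\rho}\ge\frac{(1-2\eps)Y_i}{\rho}\ge\frac{Y_i}{1-2\eps}.
\]
By Lemma~\ref{lem:cap}, $R_i$ is acceptable to her and
\begin{equation}\label{eq:time}
Y_i\,\E T_i(R_i)\le1-2\eps,
\end{equation}
where $R_i$ is held fixed in the expectation. So the algorithm can fail only if some agent is short.

\emph{The deficit of one agent.} Fix $j$, and for $i\le j$ let $D_i=(Y_i-W_j(R_i))^+$. Then $D_1=0$. A single round lowers $Y_i$ by $1$ and $W_j$ by at most $1$, so it does not increase the deficit.

Now let $i<j$ be a shuffle round, and condition on the earlier allocations. Single rounds ignore the labels and shuffle rounds inspect only the goods they allocate. Hence $R_i$ is in uniformly random order. The function
\[
U=\min\{1,Y_i/W_j(R_i)\}\cdot W_j
\]
is self-bounding, and it satisfies $U\le W_j$ and $U(R_i)=Y_i-D_i$. Put $X=U(R_i)-U(R_{i+1})$. Since $Y_{i+1}=Y_i-(1-\eps)$, we have $D_{i+1}\le(D_i+X-(1-\eps))^+$. By \eqref{eq:time}, Lemma~\ref{lem:mgf} applies with $\mu=1-2\eps$ and gives
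\[
\E[e^{\lambda D_{i+1}}\mid\text{earlier allocations}]\le1+\gamma e^{\lambda D_i}.
\]
Let $\Phi_0=1$. For $r\ge1$, let $\Phi_r=e^{\lambda D_{i+1}}$ if the stopped process has its $r$th shuffle round in a round $i<j$, and let $\Phi_r=0$ otherwise. Then $\E\Phi_r\le1+\gamma\E\Phi_{r-1}$, so $\E\Phi_r\le1/(1-\gamma)$ for all $r$.

\emph{Summing over agents.} Suppose $j$ is the first short agent and $r_j=r$. Put $N=n-j+1+r\ge Q$. Then $D_j>\eps Y_j\ge\eps^2N$, so $\Phi_r\ge e^{\lambda\eps^2N}$. By Markov's inequality, this has probability at most $e^{-\lambda\eps^2N}/(1-\gamma)$. At most $N$ pairs $(j,r)$ give the same value of $N$.
\end{proof}

\subsection{Combining the bounds (Proof of Theorems~\ref{thm:general} and~\ref{thm:main})}

Choose $Q_0\ge\eps^{-2}$, depending only on $\rho$, so that the bound of Lemma~\ref{lem:many} is at most $1/2$ for $Q\ge Q_0$. For $Q<Q_0$ use Lemma~\ref{lem:few}. This proves Theorem~\ref{thm:general} with $\beta(\rho)=\eps\exp(-Q_0/(8\eps^3))$.

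For Theorem~\ref{thm:main}, at least $n-|L_i|$ of agent $i$'s MMS bundles contain no large good. Lemma~\ref{lem:bundles} therefore gives $W_i(M)\ge n$. Removing agents of MMS value zero only lowers the number of agents, so Theorem~\ref{thm:general} applies. If nobody has a large good, then $Q=n$, and Lemma~\ref{lem:many} gives failure probability $e^{-\Omega_c(n)}$; Theorem~\ref{thm:warm} covers small $n$.\qed

\section{The Optimal Failure Probability for Small Ratios}\label{sec:small}

\begin{theorem}\label{thm:small}
For submodular agents there is a $(c,1-(1+o(1))c^2)$-competitive algorithm, where $o(1)\to0$ as $c\to0$ uniformly over all instances. There are also $(1/24,0.86)$-competitive and $(1/17,0.5)$-competitive algorithms.
\end{theorem}

By Proposition~\ref{prop:lb}, the leading constant $1$ is optimal. The algorithm is Single-or-Sample \cite{CHKMS} with new bucket sizes and one thinning step. Zhou~\cite{Zhou} also gives the first draw special treatment, for known additive types.

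\subsection{Greedy bucketing and thinning}

\emph{Greedy bucketing} with size $B$ \cite{CHKMS} builds a set $Z\subseteq R$, starting from $\emptyset$. While at least $B$ goods are unexamined, it examines the $B$ of them with the largest marginal values $v(e\mid Z)$ and adds a uniformly random one to $Z$. We use two of its properties from \cite{CHKMS}, in the following form.

\begin{lemma}\label{lem:greedy}
Let $v$ be submodular, and let every good of $R$ have value below $c$. Then
\[
\sum_{e\in R\setminus Z}v(e\mid Z)\le(B-1)(c+v(Z)),\qquad\text{and}\qquad \Pr[S\subseteq Z]\le B^{-|S|}\ \text{ for every fixed }S.
\]
\end{lemma}
\begin{proof}
Each bucket, and the final unexamined remainder, has at most $B-1$ unchosen goods. In the first of these groups, marginal values are below $c$. In each later group, they are at most the gain from the preceding pick. These gains sum to $v(Z)$, which proves the first bound.

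For the second, the first bucket contributes all of its $k$ goods from $S$ with probability at most $B^{-k}$. Condition on its pick and use induction on the unexamined goods.
\end{proof}

The thinning step rests on the case of \cite[Lemma 3.2]{Zhou} in which all vertex prices are zero.

\begin{lemma}[Zhou]\label{lem:zhou}
Let finitely many goods have sizes in $(0,1)$ with sum $\sigma$, and let their unordered pairs have nonnegative prices with sum $E$. If $b>0$ and $2E<b(\sigma^2-3\sigma-2)$, then some set has total size at least $1$ and total pair price at most $b$.
\end{lemma}

\begin{lemma}[Thinning]\label{lem:thin}
Let $v$ be submodular and $K\ge4$. Suppose $v(Z)\ge Kc$ and every good of $Z$ has value below $c$. Then there is a distribution over sets $A\subseteq Z$ with $v(A)\ge c$ that includes each pair of goods with probability at most $2/(K^2-3K-2)$.
\end{lemma}
\begin{proof}
Order $Z$ arbitrarily. Let the size of a good be its marginal value over its predecessors, divided by $c$, and discard goods of size zero. The sizes lie in $(0,1)$ and sum to at least $K$. By submodularity, a set of size at least $1$ has value at least $c$. For any pair prices summing to $1$, Lemma~\ref{lem:zhou} and finiteness give such a set of price at most $2/(K^2-3K-2)$. The minimax theorem now gives the distribution.
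\end{proof}

\begin{algorithm}[H]
\caption{Single-or-Sample with a Thinned First Draw}\label{alg:small}
\begin{algorithmic}[1]
\Require $c\in(0,1/2)$; $\theta\in(0,1)$; $K=1$ or $K\ge4$, with $Kc<1$
\State $N\gets n$
\For{$i=1,\dots,n$}
\If{$\MMS_i=0$} allocate nothing; $N\gets N-1$ \Comment{single round}
\ElsIf{$R_i$ has a good of value at least $c$} allocate the first one; $N\gets N-1$ \Comment{single round}
\ElsIf{$i=n$} allocate $R_n$
\ElsIf{no sampling round has occurred} \Comment{first sampling round}
\State Draw $Z$ by greedy bucketing with $B=\lceil N(1-Kc)/((K+1)c)\rceil$
\State Allocate $Z$ if $K=1$, and a subset drawn by Lemma~\ref{lem:thin} otherwise
\Else \Comment{later sampling round}
\State Allocate the output of greedy bucketing with $B=\lceil\theta N(1-c)/(2c)\rceil$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The first agent without a single round is always satisfied. Her predecessors took at most one good each, so $N$ of her MMS bundles are intact. If she samples, \eqref{eq:sub} and Lemma~\ref{lem:greedy} give $N(1-v(Z))\le(B-1)(c+v(Z))$. By the choice of $B$, this forces $v(Z)\ge Kc$, as thinning requires.

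\subsection{Failure probability}

Put
\[
a_K=\frac{(K+1)c}{(1-c)(1-Kc)},\qquad \pi_1=\frac12,\qquad \pi_K=\frac1{K^2-3K-2}\quad(K\ge4).
\]

\begin{lemma}\label{lem:fail}
If $z>0$ and $a_1z\le\theta(1-\theta)\ln(1+z)$, then Algorithm~\ref{alg:small} fails with probability at most
\begin{equation}\label{eq:fail}
\pi_Ka_K^2+e^{a_Kz}\left((1+z)^{-2-\theta}+\frac{(1+z)^{-3(1-\theta)}}{1-(1+z)^{-(1-\theta)}}\right).
\end{equation}
\end{lemma}
\begin{proof}
Fix an agent $j$ with $\MMS_j=1$ and her MMS partition. We assign weights $w_e\in[0,1]$ as follows. In a bundle with a large good, one large good has weight $1$ and the rest have weight $0$. Call every other bundle \emph{small}. In a small bundle, take the marginal values along an arbitrary order and scale them to sum to $1/(1-c)$. By submodularity, a small bundle that loses weight $\ell$ keeps value at least $c+(1-c)(1-\ell)$.

As in \cite{CHKMS}, all bundles start active and each single round deactivates one. If the allocated good lies in an active bundle, that bundle is the one deactivated. Let $X$ be the total weight that sampling rounds before round $j$ take from bundles active at the time. If there are $r$ such rounds and $k=n-j$, then $N=r+k+1$ bundles are active when $j$ arrives.

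\emph{When agent $j$ fails.} In this case $r\ge1$ and none of her large goods remain. So each active bundle that is not small has lost weight exactly $1$, and
\begin{equation}\label{eq:res}
\sum_{P\text{ active and small}}\bigl(v_j(P\cap R_j)-c\bigr)\ge(1-c)(N-X).
\end{equation}
If $j=n$, failure makes the left side nonpositive, so $X\ge r+1$. If $j<n$, her set $Z$ has value below $c$. Then \eqref{eq:sub} and Lemma~\ref{lem:greedy} bound the left side of \eqref{eq:res} by $2c(B-1)<\theta N(1-c)$. So $X>(1-\theta)(r+k+1)$.

\emph{An exponential moment.} Consider a sampling round that adds $\Delta$ to $X$. The active weight is at most $N/(1-c)$, and $(1+z)^{w}\le1+zw$ for $w\in[0,1]$. Expanding the product and using Lemma~\ref{lem:greedy}, we get, conditionally on the past,
\[
\E(1+z)^{\Delta}\le\E\prod_{e\in Z\text{ active}}(1+zw_e)\le\prod_{e\text{ active}}\Bigl(1+\frac{zw_e}B\Bigr)\le\exp\Bigl(\frac{zN}{(1-c)B}\Bigr).
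\]
This is at most $e^{a_Kz}$ in the first sampling round, and at most $e^{a_1z/\theta}\le(1+z)^{1-\theta}$ in later ones. Hence, from the first sampling round onward, $\Psi=(1+z)^{X-(1-\theta)(r-1)}$ is a supermartingale in the running values of $X$ and $r$. At agent $j$'s arrival, $\E[\Psi\mathbf 1_{r\ge1}]\le e^{a_Kz}$.

Failure of an agent $j<n$ implies $\Psi\ge(1+z)^{(1-\theta)(k+2)}$. Failure of agent $n$ with $r\ge2$ implies $\Psi\ge(1+z)^{2+\theta}$. Markov's inequality and a sum over $k\ge1$ give the second term of \eqref{eq:fail}.

\emph{The remaining case.} If agent $n$ fails with $r=1$, then the set $A$ allocated in the first sampling round has active weight $\Delta\ge2$. The sum of $w_ew_{e'}$ over its active pairs is then at least $(\Delta^2-\Delta)/2\ge1$. The state before that round is deterministic, and each pair lies in $A$ with probability at most $2\pi_K/B^2$. So the sum has expectation at most
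\[
\frac{2\pi_K}{B^2}\cdot\frac12\Bigl(\frac N{1-c}\Bigr)^2\le\pi_Ka_K^2.
\]
Markov's inequality gives the first term of \eqref{eq:fail}.
\end{proof}

\subsection{Choosing the parameters (Proof of Theorem~\ref{thm:small})}

As $c\to0$, take $\theta=1/4$, $K=c^{-1/10}$ and $z=c^{-9/10}$. Then $a_1z\to0$, so Lemma~\ref{lem:fail} applies, and $a_Kz\to1$. The first term of \eqref{eq:fail} is $(1+o(1))c^2$. The second is $O(z^{-9/4})=O(c^{81/40})=o(c^2)$.

The numerical guarantees use $K=1$, and so do not depend on Lemma~\ref{lem:zhou}:
\[
\begin{array}{c|c|c|c|c|c|c}
c&a_1&\theta&z&a_1z&\theta(1-\theta)\ln(1+z)&\text{bound \eqref{eq:fail}}\\\hline
1/24&48/529&1/3&3.8&<0.3449&>0.3485&<0.135\\
1/17&17/128&2/5&1.95&<0.2590&>0.2596&<0.493
\end{array}
\]
This completes the proof.\qed

\section{Efficient implementation}\label{sec:eff}

Theorem~\ref{thm:general} needs only the condition $W_i(M)\ge n$, which can be tested by sampling. As a result, for fixed $\eta>0$, a $(3/8-\eta)$-MMS allocation for submodular agents can be found online with constant probability, in polynomial time, using value queries alone. No MMS value is required.

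Let $x$ be the $n$th largest singleton value of agent $i$, or $0$ if $m<n$. Then $x\le\MMS_i\le mx$, because some bundle of every partition avoids her $n-1$ best goods. If $x>0$, try each threshold $\frac38x(1+\eta)^s\le mx$, for $s=0,1,\dots$. A threshold \emph{passes} if $b:=n-|L_i|\le0$, or if a sampled estimate of the probability $\nu_i(M\setminus L_i)$ is at most $0.992/b$. Use the largest passing threshold.

By Chernoff bounds, polynomially many samples ensure the following for all agents at once, with probability at least $1/2$. Among thresholds with $b>0$, those with $\nu_i\le0.99/b$ pass, and those with $\nu_i>0.995/b$ do not. On this event, Lemma~\ref{lem:bundles}(a) gives $\tau_i\ge\frac38\MMS_i/(1+\eta)$, and $W_i(M)\ge n$ holds with $\rho=0.995$. The samples are independent of the labels, so the overall success probability is at least $\beta(0.995)/2$.

\section{Related Work}\label{sec:rel}

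\noindent\textit{Agent arrivals without prior information.}
The closest work is \cite{CHKMS}. We take from it the model, single-good rounds, the shadow process, greedy bucketing, and the idea of a deficit that single rounds cannot increase. That paper also rules out a constant ratio with constant probability for XOS agents, so Theorem~\ref{thm:main} cannot extend to that class. Li, Wang and Wu~\cite{LWW} mainly study chores, and their results for goods concern additive valuations.

\medskip\noindent\textit{Agent arrivals with known types.}
Kulkarni, Mehta and Shahkar~\cite{KMS} introduced the variant in which valuations come from a known list of $k$ additive types. In that variant, Zhou~\cite{Zhou} shows that the optimal ratio at failure probability $\delta$ is asymptotic to $\max\{k^{-1/2},\sqrt\delta\}$ as $k\to\infty$ and $\delta\to0$. Theorem~\ref{thm:small} builds on Zhou's pair lemma to attain $(1-o(1))\sqrt\delta$ for submodular agents with no list of types.

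\medskip\noindent\textit{Offline allocation.}
For submodular agents, Ghodsi et al.~\cite{GHSSY} proved that $1/3$-MMS allocations exist, and Ben Uziahu and Feige~\cite{BUF} improved this to $10/27$. The latter is listed as the best known ratio in \cite[Table 1]{FF}. Allocating a shortest acceptable prefix is the classical moving-knife or bag-filling idea \cite{DS}. There the piece goes to whichever agent is satisfied first, a choice that an online allocator does not have.

\appendix
\section{Proofs of the Concentration Tools}\label{app}

We use the following consequence of memorylessness. If some goods of $R$ have already rung, the remaining wait for an acceptable set is stochastically at most $T(R)$. Indeed, it is distributed as $T(R)$ with the clocks of those goods set to zero.

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Write $T=T(R)$, $T_e=T(R-e)$, $\nu=\nu(R)$ and $\nu_e=\nu(R-e)$. Since $T_e\ge T$, we have $\nu_e\ge\nu$, and the decrements of $\kappa$ are nonnegative.

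\emph{Each decrement is at most one.} We have $\nu_e-\nu=\Pr[T\le t_0<T_e]$. On this event $t_e\le T$, so the event $F=\{t_e<\min(t_0,T_e)\}$ occurs almost surely. The clocks $t_e$ and $t_0$ are exchangeable and independent of $T_e$. Also $T\ge\min(t_e,T_e)$. Hence
\[
\Pr[F]=\Pr[t_0<\min(t_e,T_e)]\le\Pr[t_0<T]=\nu.
\]
Memorylessness at time $t_e$ gives $\Pr[t_0<T_e\mid F]\le\nu_e$. Thus $\nu_e-\nu\le\nu\nu_e$, that is, $1/\nu-1/\nu_e\le1$.

\emph{The decrements sum to at most $\kappa(R)$.} Give each good its own inclusion probability. The probability of an unacceptable sample is affine in each of these, and deleting $e$ sets its probability to zero. The chain rule therefore gives the Margulis--Russo identity
\[
\sum_{e\in R}\bigl(g_{R-e}(x)-g_R(x)\bigr)=-x\,g_R'(x).
\]
Integration by parts gives $\sum_e(\nu_e-\nu)=\nu-g_R(1)\le\nu$. So
\[
\sum_{e\in R}\Bigl(\frac1\nu-\frac1{\nu_e}\Bigr)\le\frac1{\nu^2}\sum_{e\in R}(\nu_e-\nu)\le\kappa(R).
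\]

\emph{The mean time.} If $\kappa(R)>1$, then $\nu<1$, so $R$ is acceptable and $\E T<\infty$. We have $\E\min(T,t_0)=\E[1-e^{-T}]=\nu$. By memorylessness, $\E(T-t_0)^+\le\nu\,\E T$. Adding these gives $\E T\le\nu/(1-\nu)=1/(\kappa(R)-1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
The argument is a discrete form of Khas'minskii's lemma. Generate the order with the clocks. For an unacceptable set $S\subseteq R$, start the process with the goods of $S$ already rung. Let $X_S$ be the further decrease in $U$, evaluated on the goods that have not rung, until an acceptable set is reached.

Since $U$ is self-bounding, it decreases at expected rate at most $U(R)$. The expected remaining time is at most $\E T(R)$. So $\E X_S\le\mu$.

Let $H=\max_S\E e^{\lambda X_S}$, which is finite and at least $1$. If $x_1,x_2,\dots\in[0,1]$ are the successive decreases, then
\[
e^{\lambda X_S}-1=\sum_k(e^{\lambda x_k}-1)\,e^{\lambda\sum_{l>k}x_l}\le(e^\lambda-1)\sum_kx_k\,e^{\lambda\sum_{l>k}x_l}.
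\]
Given the first $k$ goods to ring, the last factor has expectation at most $H$. Therefore $H\le1+(e^\lambda-1)\mu H$. Rearranging bounds $H$, and $X=X_\emptyset$.
\end{proof}

\end{document}
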